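# Algebra and Approximability of Nested Inference on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inference problem may apply several marginalization operations in a prescribed order. Distinct operations do not commute, so belief propagation fails on such problems even when the graph is a tree. We determine which of them can nevertheless be approximated. The continuous operations over which the product distributes are the power sums, with max and min at exponents $\pm\infty$. For trees with factor tables of bounded size, we classify every fixed sequence of rational or infinite exponents. The first class has a fully polynomial randomized approximation scheme. It contains problems with arbitrarily many marginalizations, and a sequence of finite exponents belongs to it exactly when it changes sign at most once. The second class is W[1]-hard to approximate but has non-uniform subexponential approximation schemes. All other sequences are NP-hard to approximate within nearly exponential factors. In particular, exactly eleven of the problems that apply sum, min and max to a product of factors can be approximated, unless RP = NP.

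## 1 Introduction

Many questions about a graphical model treat its variables unequally. Some variables are averaged, some are chosen by a decision maker, and some are chosen by an adversary. When all are treated alike, the distributive law gives an efficient algorithm on trees [Aji and McEliece 2000]. Ravanbakhsh and Greiner [2014] describe the general case as a sequence of commutative semigroups and arrange the resulting problems in an inference hierarchy. They observe that the distributive law cannot be applied directly to two distinct marginalizations, even on a tree and even if the product distributes over both. That observation rules out one algorithm. We ask: *for which sequences of operations does a tree still permit efficient approximate inference?*

One line of earlier work restricts the model so that it respects the order of the operations [Abo Khamis et al. 2016; Wang et al. 2024]. Another allows the different kinds of variables to interleave and studies particular operations. Marginal MAP is NP-hard on polytrees [Park and Darwiche 2004], but it has a fully polynomial approximation scheme when treewidth and domains are bounded [de Campos 2010]. Integer powers of a structured circuit can be summed exactly, whereas taking its reciprocal is #P-hard [Vergari et al. 2021]. Sum-max-product inference with 0/1 factors on a tree is covered by approximate counting for automata and decomposable circuits [Arenas et al. 2021; Meel and de Colnet 2026]. These results concern two marginalizations. Quantified constraints with a fixed number of alternations are tractable at bounded treewidth and domain size [Chen 2004], but they carry no weights.

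This paper answers the question for any number of marginalizations. Section 2 identifies the operations and states the classification. Section 3 gives the polynomial-time schemes, whose messages are weighted populations of partial assignments. Section 4 proves the lower bounds. Section 5 gives subexponential schemes for the intermediate class, which are evidence that its lower bound cannot be raised to NP-hardness.

## 2 The problem of nested inference

For a real $p\ne0$ let $a\oplus_p b=(a^p+b^p)^{1/p}$, and let $\oplus_{\infty}=\max$ and $\oplus_{-\infty}=\min$. Nested power sums are the mixed norms of Benedek and Panzone [1961]. Liu and Ihler [2011] use them to bound partition functions. The following variant of a classical theorem [Bohnenblust 1940] shows that there are no other operations to consider.

**Proposition 2.1.** *Let $\oplus$ be a continuous, commutative and associative operation on $(0,\infty)$ over which multiplication distributes. Then $\oplus=\oplus_p$ for some $p\in[-\infty,\infty]\setminus\{0\}$.*

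*Proof.* Put $g(t)=1\oplus t$, so that $g(t)=t\,g(1/t)$. The set $A=\{t:g(t)=t\}$ is closed. It is also closed under multiplication, since $1\oplus st=1\oplus s\oplus st=st$ for $s,t\in A$.

If $g(1)=1$, then $g\circ g=g$, so $A$ is the range of $g$, an interval containing 1. The identity $g(t)=t\,g(1/t)$ shows that $A\neq\{1\}$ and that $t,1/t\in A$ forces $t=1$. Thus $A$ is $[1,\infty)$ or $(0,1]$, and $\oplus$ is max or min.

Otherwise we may assume $g(1)>1$, after conjugating by $t\mapsto1/t$. If $t\in A$, then $g(1)\oplus t=t$, so $t/g(1)\in A$. A nonempty $A$ therefore contains some $s<1$. Since $g(1/s)=1<1/s$, it also contains a point above 1 by continuity. A closed semigroup with points on both sides of 1 contains 1, a contradiction. Hence $g(t)>t$ everywhere. The $j$-fold sums $c_j=1\oplus\dots\oplus1$ are then increasing and multiplicative, so $c_j=j^{1/p}$ for some $p>0$. It follows that $\oplus$ and $\oplus_p$ agree on the dense set of ratios $c_i/c_j$. ∎

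**Definition 2.2.** A **type** is a sequence $\mathbf p=(p_1,\dots,p_M)$ of nonzero rationals and symbols $\pm\infty$ in which consecutive entries differ. An **instance** is a loop-free factor-graph with tables $f_I$ of positive rationals, together with a partition of its variables into possibly empty **levels** $J_1,\dots,J_M$. Its expanded form is $F=\prod_I f_I$. Define

$$\|F\|_0=F,\qquad \|F\|_l=\Big(\sum_{x_{J_l}}\|F\|_{l-1}^{\,p_l}\Big)^{1/p_l},$$

with max or min over $x_{J_l}$ when $p_l$ is infinite. The **integral** is $Q=\|F\|_M$. The instance is **$k$-bounded** if each table has at most $k$ entries.

Thus $p_1$ is the innermost operation, and $\|F\|_l$ is a function of the variables above level $l$. Every variable is assumed to occur in a factor. Marginals are integrals with the query variables fixed.

We write $n$ for the bit size of an instance. An **approximation scheme** returns $Q$ within a factor $e^{\pm\varepsilon}$ with probability at least $3/4$. It is an **FPRAS** if its running time is polynomial in $n/\varepsilon$. Constants, including degrees of polynomials, may depend on $\mathbf p$ and $k$.

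### 2.1 The classification

**Definition 2.3.** A sequence of exponents is a **chain** if it has at most one entry, or if its entries are finite and each ratio $p_{l+1}/p_l$ is a positive integer. The **head** of a type consists of the exponents preceding its last infinite exponent. The head is empty if all exponents are finite.

**Theorem 2.4.** *Fix a type $\mathbf p$, an integer $k\ge60$ and $0<\delta<1$. On $k$-bounded instances:*

- **(A)** *If $\mathbf p$ changes sign at most once and its head is a chain, there is an FPRAS.*
- **(B)** *Suppose that $\mathbf p$ changes sign at most once and that its head consists of finite exponents of one sign but is not a chain. A randomized polynomial-time approximation within $2^{n^{1-\delta}}$ would give a randomized algorithm for $g$-Clique on $N$ vertices with running time $f(g)N^{O(1)}$. However, for every $\gamma>0$ there is an approximation scheme with polynomial advice that runs in time $2^{O((n/\varepsilon)^\gamma)}$.*
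- **(C)** *For every other type, approximation within $2^{n^{1-\delta}}$ is NP-hard.*

The algorithms work for every fixed $k$. The advice in (B) depends only on $n$ and $\lceil1/\varepsilon\rceil$. Consequently, approximating a type in (B) is not NP-hard unless every language in NP has circuits of size $2^{O(n^\gamma)}$ for all $\gamma>0$.

**Example 2.5.** The problem

$$\max_w\sum_x\Big(\sum_y\prod_I f_I\Big)^r$$

is in class (A) when $r$ is a positive integer, in (B) when $r$ is a positive non-integer, and in (C) when $r<0$.

**Example 2.6.** The inference hierarchy with product expansion uses the exponents $1,\infty,-\infty$, and its names list the outermost operation first. All nine problems with one or two marginalizations are in (A). Among the others, only **sum-max-sum-product** and **sum-max-min-product** are in (A), and the rest are in (C).

Indeed, one of $p_1,p_2$ is always infinite, so any later infinite exponent gives (C). This leaves $M=3$ and $p_3=1$, where $p_2=-\infty$ forces two sign changes. The first of the two surviving problems is the probability that an optimal observer correctly guesses one set of variables from a second, with a third set hidden.

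### 2.2 Basic properties

When the exponents involved are positive we allow zero values, and $\rho$ denotes the minimum of 1 and those exponents. We use the following facts.

- **(P1)** Marginalization is monotone and homogeneous. If $F$ and $G$ share no variables, then $\|FG\|_l=\|F\|_l\|G\|_l$.
- **(P2)** For $c\neq0$, marginalizing $F^c$ with exponents $\mathbf p/c$ gives $\|F\|_l^c$.
- **(P3)** For positive exponents, $\|F+G\|_l^\rho\le\|F\|_l^\rho+\|G\|_l^\rho$. Hence the marginal of the sum or maximum of $t$ functions is between 1 and $t^{1/\rho}$ times their largest marginal.
- **(P4)** The $\oplus_p$-sum of $t$ numbers is within $t^{1/|p|}$ of their maximum if $p>0$, and of their minimum if $p<0$.

Here (P3) follows from (P2), the inequality $(F+G)^\rho\le F^\rho+G^\rho$, and Minkowski's inequality. By (P4), nonzero marginals of products of factors lie in $[2^{-O(n)},2^{O(n)}]$.

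By (P1), efficiently computable real entries can be rounded with negligible effect. By (P2), we may therefore rescale a type by any nonzero rational, including $-1$. If $p_1,\dots,p_h>0$ and $\|F\|_h$ is nowhere zero, (P3) lets us replace zero entries by positive numbers of polynomial bit length, again with negligible effect. Our reductions use these conventions.

## 3 Polynomial-time approximation

Root each component of the factor-graph at a factor. Starting from single factors, merge sets of factors two at a time: the set $\{I\}$ absorbs, one after another, the finished sets of the factors two steps below $I$. Merge the components last. There are fewer than $n$ merges, and we call the sets that occur **pieces**.

The **boundary** of a piece is the set of variables that it shares with the remaining factors. It lies in the scope of one factor of the piece, so it has at most $k$ joint states.

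Assign each variable to one factor containing it. For a given piece, a variable is **inside** if its factor belongs to the piece, and **outside** otherwise. For a boundary state $s$, let $A_s$ be the product of the factors of the piece, with boundary arguments set to $s$, times the indicator that the inside boundary variables agree with $s$. Define $B_s$ likewise from the remaining factors and the outside variables. Then

$$F=\sum_s A_sB_s,\tag{1}$$

where $A_s$ depends only on inside variables and $B_s$ only on outside variables. We write $H=\|F\|_{M-1}$ as $H(z,z')$, where $z$ and $z'$ are the inside and outside variables of level $M$.

### 3.1 Chains

This subsection combines two known devices: replicas, as used for integer powers by Vergari et al. [2021], and the rounding of messages, as used for marginal MAP by de Campos [2010].

**Claim 3.1.** *If $(p_1,\dots,p_h)$ is a chain of finite exponents, then $\|F\|_h^{p_h}$ is a sum-product marginal on the same graph, with tables of at most $k^{p_h/p_1}$ entries.*

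*Proof.* We have

$$\|F\|_h^{p_h}=\sum_{x_{J_h}}\Big(\cdots\Big(\sum_{x_{J_1}}F^{p_1}\Big)^{p_2/p_1}\cdots\Big)^{p_h/p_{h-1}}.$$

Expand each integer power as a product of sums over separate copies of the variables. A variable of level $l\le h$ receives $p_h/p_l$ copies, and each $f_I^{p_1}$ appears $p_h/p_1$ times. Group the copies of each variable into one variable, and the copies of each factor into one factor. ∎

In particular, belief propagation solves every chain exactly.

**Claim 3.2.** *Let $p_M$ be infinite. Suppose that, for each piece, every $z$ can be given one of $L$ labels, so that equal labels for $z$ and $\tilde z$ imply $H(z,z')\le e^{\varepsilon/n}H(\tilde z,z')$ for all $z'$. Then $O(nL^2)$ label computations produce at most $L+k$ assignments of level $M$, one of which is optimal within $e^\varepsilon$.*

*Proof.* For each single factor, list all assignments to its inside variables of level $M$. At each merge, form all pairs from the two lists and keep one pair per label. Consider the optimum of $H$ over all choices of one entry from each current list. It initially equals $Q$, and each merge worsens it by a factor of at most $e^{\varepsilon/n}$. ∎

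**Proposition 3.3.** *A chain followed by one infinite exponent has a deterministic fully polynomial approximation scheme on $k$-bounded instances.*

*Proof.* For $M=1$ use belief propagation. Otherwise assume $p_1>0$. If the chain is finite, Claim 3.1 and (1) give $H^{p_{M-1}}=\sum_s a_s(z)b_s(z')$, with a constant number of nonnegative terms. If the chain is $(\infty)$, then $H=\max_s a_s(z)b_s(z')$. In both cases belief propagation computes $a_s(z)$ and $H$. Label $z$ by the numbers $\ln a_s(z)$, rounded to multiples of $\Theta(\varepsilon/n)$, with $-\infty$ allowed. There are polynomially many labels, so Claim 3.2 applies. ∎

### 3.2 Adding a finite exponent

Beyond chains, a piece need not have a short and accurate summary. We show that it has a coarse one, and that sampling restores the accuracy.

A **test** is a nonnegative function $u$ of the boundary state. Let $T_u$ be the product of $u$ and the factors of the piece, with the outside boundary variables moved to level 1. Since $u$ can be absorbed into one factor, $T_u$ is loop-free and $k$-bounded. Put

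$$\alpha_u(z)=\|T_u\|_{M-1}^{\,p_M}(z).$$

Evaluating $\alpha_u(z)$ is an inference problem with one level fewer.

**Claim 3.4.** *Suppose that $M\ge2$, that $p_M$ is finite and that $\mathbf p$ changes sign at most once. There is a polynomial $\kappa=\kappa(n)$ such that each piece has an explicit set of at most $\kappa$ tests, and functions $\beta_u\ge0$, with*

$$\kappa^{-1}\max_u\alpha_u(z)\beta_u(z')\;\le\;H(z,z')^{p_M}\;\le\;\kappa\max_u\alpha_u(z)\beta_u(z').\tag{2}$$

*If all exponents are positive, this also holds for unbounded tables with zero entries.*

*Proof.* Write $\asymp$ for equality up to factors polynomial in $n$. Assume $p_1>0$, and let $h\le M-1$ be maximal with $p_1,\dots,p_h>0$. Put $a_s=\|A_s\|_h$ and $b_s=\|B_s\|_h$. The function $T_u$ is the sum over $s$ of $u(s)A_s$ times the indicator that the moved variables agree with $s$. That indicator has marginal 1. Thus (1), (P1) and (P3) give

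$$\|F\|_h\asymp\max_s a_sb_s,\qquad \|T_u\|_h\asymp\max_s u(s)a_s.\tag{3}$$

If all exponents are positive, then $h=M-1$. The indicators of the at most $n$ boundary states serve as tests.

Otherwise $p_{h+1},\dots,p_M<0$. Choose an integer $L=O(n)$ such that all nonzero values of $a_s$ and $b_s$ lie in $[2^{-L},2^L]$. Take as tests all functions whose values are powers of two in $[2^{-3L},2^{3L}]$. There are at most $(6L+1)^k$ of them. Pointwise,

$$\max_s a_sb_s\;\le\;\min_u\Big[\max_s u(s)a_s\cdot\max_s\frac{b_s}{u(s)}\Big]\;\le\;2\max_s a_sb_s.\tag{4}$$

The first inequality holds for each $u$. For the second, round each nonzero $b_s$ up to a power of two, and take $u(s)=2^{-3L}$ when $b_s=0$. Terms of the latter kind are at most $2^{-2L}$, while $\max_s a_sb_s\ge2^{-2L}$ because $F>0$.

Taking reciprocals in (3) and (4) gives

$$\|F\|_h^{-1}\asymp\max_u\;\|T_u\|_h^{-1}\,C_u,\qquad C_u=\Big(\max_s \frac{b_s}{u(s)}\Big)^{-1}.$$

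Each term is an inside function times an outside function. Marginalize levels $h+1,\dots,M-1$ with the positive exponents $-p_l$. By (P1)–(P3), the result is $H^{-1}\asymp\max_u\|T_u\|_{M-1}^{-1}C'_u(z')$ for some functions $C'_u$. Raising this to the power $-p_M>0$ proves (2). ∎

The next algorithm uses sampling by sensitivities [Langberg and Schulman 2010]. The related idea of shrinking an exponentially large domain is used for total variation distance by Bhattacharyya et al. [2026]. Our algorithm never evaluates $\beta_u$.

**Theorem 3.5.** *Under either set of hypotheses of Claim 3.4, type $\mathbf p$ has a polynomial-time approximation scheme that uses a scheme for $(p_1,\dots,p_{M-1})$ as a subroutine.*

*Proof.* Each current piece holds a **population**, which is a set of assignments $z$ with weights $\omega(z)$. A single factor starts with all assignments to its inside variables of level $M$, each of weight 1. At a merge, form all pairs and multiply their weights. Then thin the population as follows, with $m=\lceil80\kappa^2n/\varepsilon^2\rceil$ and $\varepsilon\le1/2$.

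1. Compute estimates $\hat\alpha_u(z)$ within a factor 2 of $\alpha_u(z)$.
2. Put $S_u=\sum_z\omega(z)\hat\alpha_u(z)$ and $\sigma(z)=\sum_{u:S_u>0}\omega(z)\hat\alpha_u(z)/S_u$.
3. Discard $z$ if $\sigma(z)=0$. Otherwise let $\pi(z)$ be the least power of two that is at least $\min(1,m\sigma(z))$. Independently keep $z$ with probability $\pi(z)$, and divide its weight by $\pi(z)$.

Assume for now that all estimates are correct. Let $Y$ be the sum, over all choices of one member from each current population, of the product of their weights times $H^{p_M}$. Initially $Y=Q^{p_M}$, and forming pairs leaves $Y$ unchanged.

Consider one thinning step. Fix $z,z'$ with $H(z,z')>0$, and let $u$ attain the maximum in (2). Then

$$\omega(z)H(z,z')^{p_M}\le2\kappa\,\omega(z)\hat\alpha_u(z)\beta_u(z')\le2\kappa\,\sigma(z)S_u\beta_u(z')\le4\kappa^2\sigma(z)\sum_{\tilde z}\omega(\tilde z)H(\tilde z,z')^{p_M}.$$

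Sum this over $z'$, using the weights of the other populations. The contribution $Y(z)$ of $z$ to $Y$ then satisfies $Y(z)\le4\kappa^2\sigma(z)Y$. In particular, members with $\sigma(z)=0$ contribute nothing. Conditional on the past and on the estimates, thinning therefore preserves the mean of $Y$ and has variance at most

$$\sum_{z:\sigma(z)>0}\frac{Y(z)^2}{m\sigma(z)}\le\frac{4\kappa^2}{m}Y^2.$$

The final $Y$ has mean $Q^{p_M}$ and relative variance at most $(1+4\kappa^2/m)^n-1\le\varepsilon^2/10$. By Chebyshev's inequality it is within $1\pm\varepsilon$ of its mean with probability at least $9/10$. We estimate it by calling the subroutine on each member of the last population, and we return the $p_M$-th root. The relative error is $O(\varepsilon)$.

Since $\sum_z\sigma(z)\le\kappa$, a thinned population has expected size at most $2m\kappa$. We abort if one exceeds $40nm\kappa$, which has probability at most $1/20$. Weights are powers of two and are at least 1. A new weight is at most $2^{O(n)}$ times the total weight before thinning, so weights have polynomial bit length. Finally, taking medians of repeated calls makes the probability of any wrong estimate at most $1/20$. The total failure probability is at most $1/5$. ∎

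This proves Theorem 2.4(A). Start with Proposition 3.3 at the last infinite exponent, or with belief propagation at $p_1$ if there is none. Then add the remaining levels by Theorem 3.5. The same induction gives the following.

**Corollary 3.6.** *If all exponents are positive and $p_2,\dots,p_M$ are finite, there is an FPRAS even for unbounded tables with zero entries.*

## 4 The limits of approximation

Two observations simplify the lower bounds. First, levels may be empty, so a type is at least as hard as each of its subsequences. Second, $R$ disjoint copies of an instance have integral $Q^R$ and size $O(Rn\log R)$. Taking $R=\mathrm{poly}(n/\varepsilon)$ turns an approximation within $2^{n^{1-\delta}}$ into a fully polynomial scheme, as in Park and Darwiche [2004]. An inverse-polynomial gap therefore suffices.

### 4.1 Avoiding a sum

The first reduction uses numbers of polynomial magnitude, like the strong NP-hardness result for bilevel knapsack of Caprara et al. [2014]. Its last step adapts the concave quadratic gadget of de Campos [2010, Theorem 6].

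**Proposition 4.1.** *On 60-bounded instances, approximation is NP-hard for every triple of alternating signs and for $(1,\infty,-\infty)$.*

*Proof.* Three-colouring is NP-hard for graphs of maximum degree four [Garey et al. 1976]. Take such a graph with $t$ vertices and $E$ edges, and put $b=20E$. Number the pairs (edge, colour) by $j=1,\dots,3E$. For pair $j$, give one endpoint of the edge the number $10E+j$ and the other endpoint $10E-j$.

Vertex $i$ has a colour $w_i$ at level 3 and a variable $x_i\in\{0,\dots,4\}$ at level 2, which selects an incident edge or nothing. Let $s_i(w_i,x_i)$ be its number for that edge and colour, or 0 if nothing is selected. Put $S=\sum_i s_i$. Nonzero terms lie in $[7E,13E]$, so $S=b$ requires exactly two of them, belonging to the same pair $j$. Hence $w$ is a proper colouring if and only if $S\ne b$ for all $x$.

For alternating signs we may assume the pattern $(+,-,+)$. Add $y\in\{\pm1\}$ at level 1 and put $F=\Lambda^{-yb}\prod_i\Lambda^{ys_i}$. This is a tree with tables of at most 30 entries. The value $\max_w\min_x\max_yF$ is at least $\Lambda$ if the graph is colourable, and equals 1 otherwise. By (P4), $Q$ is within $2^{O(t)}$ of this value. Take $\Lambda=2^{Ct}$ for a large constant $C$.

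For $(1,\infty,-\infty)$, put $\tau_i=(3/4)^{s_i/b}$ and $\tau=\prod_i\tau_i$. Use a path of binary variables $y_0,\dots,y_t$ at level 1. The factor on $(y_{i-1},y_i,w_i,x_i)$ has 60 entries and is given by the matrix

$$\begin{pmatrix}\tau_i^2&\tau_i-\tau_i^2\\0&\tau_i\end{pmatrix}.$$

The product of these matrices has the same form with $\tau$ in place of $\tau_i$. With weights $(1,0)$ on $y_0$ and $(1,3)$ on $y_t$, we get

$$\sum_yF=3\tau-2\tau^2=\tfrac98-2\big(\tau-\tfrac34\big)^2>0.$$

Thus $Q=9/8$ if the graph is not colourable, and $Q\le9/8-\Omega(b^{-2})$ if it is. ∎

### 4.2 Hiding a quadratic form

When the middle exponent is finite, its level averages over independent random variables. Their pairwise effects produce a quadratic form, and the conditioning of that form determines the strength of the lower bound.

**Proposition 4.2.** *Consider 16-bounded instances of type $(p,p',p'')$, with $p'$ finite and $p''$ infinite.*

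1. *If $p$ is infinite or $pp'<0$, approximation is NP-hard.*
2. *If $p'/p$ is a positive non-integer, an FPRAS gives a randomized $f(g)N^{O(1)}$ algorithm for $g$-Clique.*

*Proof.* **From cliques to vectors.** Number the vertices $1,\dots,N$. Use one coordinate for each element $a$, each unordered pair $\{a,b\}$ and each ordered pair $(a,b)$ of distinct elements of $\{1,\dots,g\}$. The dimension is $d=O(g^2)$.

For each $a$ and each vertex $u$, take the vector with 1 at $a$ and $u$ at every $(a,b)$. For each $a<b$ and each ordered pair $(u,u')$ of adjacent vertices, take the vector with 1 at $\{a,b\}$, $-u$ at $(a,b)$ and $-u'$ at $(b,a)$. The target is 0 on ordered pairs and 1 elsewhere. A subset of these vectors sums to the target exactly when the graph has a $g$-clique.

Let $w\in\{0,1\}^t$ encode the subset, and absorb the target into the first summand. We must decide whether $v(w)=\sum_{i\le t}v_i(w_i)\in\mathbb Z^d$ vanishes for some $w$. All entries of the summands are $O(N)$.

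**The factor-graph.** Rescale so that either $p=1$, or $p=\infty$ and $p'=\pm1$. Define

$$\varphi(a)=\Big(\frac{1\oplus_pa}{1\oplus_p1}\Big)^{p'},\qquad K(a,b)=\varphi(ab)-\varphi(a)\varphi(b).$$

We will choose positive rationals $a_1,\dots,a_D$ and a rational $D\times d$ matrix $W$ such that $\Gamma=W^{\mathsf T}[K(a_i,a_j)]W$ satisfies $\Gamma\succeq I$ or $\Gamma\preceq-I$, whichever is required. Let $B\ge1$ be such that $\varphi$ is at most $B^h$ on every product of $h$ of these points, with repetition allowed. Let $U\ge1$ bound the absolute entries of all vectors $Wv_i(w_i)$. For a small $\eta>0$ put

$$\pi_{ij}(w_i)=\eta\,\big(2U+(Wv_i(w_i))_j\big).$$

Level 3 holds the $w_i$, and level 2 holds bits $x_{ij}$. Level 1 holds a bit $y$ and variables $y_i\in\{0,1\}^2$. An indicator factor imposes $y_i=(y,w_i)$. A factor on $(y_i,x_{ij})$ reads $y$ and $w_i$ from $y_i$. Its value is $(1-\pi_{ij})^{1/p'}$ if $x_{ij}=0$, and $\pi_{ij}^{1/p'}a_j^y$ if $x_{ij}=1$. This is a 16-bounded tree, and

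$$H(w)^{p'}=(1\oplus_p1)^{p'}\;\mathbb E\,\varphi\Big(\prod_{i,j}a_j^{x_{ij}}\Big),$$

where the $x_{ij}$ are independent with means $\pi_{ij}(w_i)$.

**The expansion.** For $e=(i,j)$ write $a_e=a_j$. The expectation equals $\sum_T\Delta_T\prod_{e\in T}\pi_e$, where

$$\Delta_T=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\varphi\Big(\prod_{e\in T'}a_e\Big),\qquad|\Delta_T|\le(2B)^{|T|}.$$

Put $\xi=6BtDU\eta$. The part $E_h$ of degree $h$ satisfies $|E_h|\le\xi^h/h!$, and $E_0=1$. For $\xi\le1/4$, the logarithm of the expectation is therefore $E_1+E_2-E_1^2/2+O(\xi^3)$.

For $e\ne f$ we have $\Delta_{\{e,f\}}-\Delta_{\{e\}}\Delta_{\{f\}}=K(a_e,a_f)$. Apart from terms involving a single $\pi_e$, the main part of the logarithm is thus $\frac12\sum_{e,f}K(a_e,a_f)\pi_e\pi_f$. Since $\sum_i\pi_{ij}=\eta(2Ut+(Wv(w))_j)$, we obtain

$$p'\ln H(w)=\sum_i\ell_i(w_i)+\tfrac12\eta^2\,v(w)^{\mathsf T}\Gamma v(w)+O(\xi^3)$$

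for explicit functions $\ell_i$. Unary factors $e^{-\ell_i(w_i)/p'}$ cancel the first sum.

Choose the sign of $\Gamma$ so that the outermost operation prefers $v=0$. Take $\eta=c/(BtDU)^3$, with the constant $c$ so small that the error is at most $\eta^2/8$. Then $|p'\ln Q|\le\eta^2/8$ if there is a clique, and $|p'\ln Q|\ge3\eta^2/8$ otherwise.

**Choosing the points.** Regard the columns of $W$ as combinations of point masses $[a]$, and extend $K$ bilinearly. There are three cases.

*Case $p=\infty$.* Here $\varphi(a)=\max(1,a)$ or, after inverting all points, $\varphi(a)=\min(1,a)$. In both cases $\varphi$ is an affine function plus or minus $(a-1)_+$. For $j=2,\dots,d+1$ put

$$\mu_j=j\big([j-1]-2[j]+[j+1]\big),\qquad\nu_j=[1/j].$$

Second differences annihilate affine functions. Thus $K(\mu_i,\mu_j)=0$ and $K(\mu_i,\nu_j)=\pm\mathbf 1(i=j)$, with a common sign. Also $K(\nu_i,\nu_j)=0$. The columns $\nu_j+\mu_j$, or the columns $\nu_j-\mu_j$, give $\Gamma=\pm2I$. We can take $B=d+2$.

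*Case $p=1$, $p'=r<0$.* Take $B=2^{|r|}$, which bounds $\varphi$. Up to an error $O(\Lambda^{-\min(1,|r|)})$, the value $\varphi(\Lambda^i)$ is 0 for integers $i>0$ and $B$ for integers $i<0$. For $j=1,\dots,d$ put

$$\mu_j=[\Lambda^{2j-1}]-[\Lambda^{2j+1}],\qquad\nu_j=[\Lambda^{-2j}].$$

Up to errors of the same order, $K(\mu_i,\mu_j)=0$, $K(\mu_i,\nu_j)=B\,\mathbf 1(i=j)$ and $|K(\nu_i,\nu_j)|\le B^2$. The columns $\nu_j\pm2d\lceil B\rceil\mu_j$ make $\Gamma$ diagonally dominant with margin at least 1, and of either sign, for a suitable $\Lambda=\mathrm{poly}(d)$.

In these two cases the instance size and $1/\eta$ are polynomial in $N$ and $g$. This proves part 1.

*Case $p=1$, $p'=r>0$ not an integer.* Near zero, $\varphi(ab)=2^{-r}\sum_h\binom rh a^hb^h$. Infinitely many coefficients are positive and infinitely many are negative. Choose $d+1$ indices $h$ whose coefficients have the required sign.

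Let $\mu_h$ be the divided difference at $\tau,2\tau,\dots,(h+1)\tau$. As $\tau\to0$, it extracts the $h$-th Taylor coefficient. The matrix of $\varphi(ab)$ on these $d+1$ functionals therefore tends to a definite diagonal matrix, and it is definite for small rational $\tau$. On a subspace of dimension $d$ that annihilates $\varphi$, it agrees with $K$. Rational approximation and scaling give $W$.

Strict definiteness can be verified with finite precision, so exhaustive search finds suitable points and $W$ in time depending only on $d$. The instance size and $1/\eta$ are then $f(g)N^{O(1)}$. This proves part 2. ∎

### 4.3 General types

The head of a type in (B) contains consecutive exponents with a positive non-integer ratio. Together with the last infinite exponent, they form a triple covered by Proposition 4.2(2).

Now take a type in (C). If it changes sign at least twice, Proposition 4.1 applies. Otherwise, let $p_j$ be its last infinite exponent. The head has length at least two, and it contains a consecutive pair $(p_{i-1},p_i)$ with an infinite member or with opposite signs.

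- If $p_i$ is finite, apply Proposition 4.2(1) to $(p_{i-1},p_i,p_j)$.
- If $p_i$ is infinite and $p_{i+1}$ is finite, apply it to $(p_i,p_{i+1},p_j)$.
- Otherwise $p_{i+1}=-p_i$. There is only one sign change, so $p_{i-1}$ is finite and has the sign of $p_i$. The triple $(p_{i-1},p_i,p_{i+1})$ rescales to $(1,\infty,-\infty)$, and Proposition 4.1 applies.

This proves both lower bounds of Theorem 2.4. Without a bound on the tables, the classification is simpler.

**Proposition 4.3.** *With unbounded tables, a type has an FPRAS if its exponents have one sign and $p_2,\dots,p_M$ are finite. Otherwise approximation is NP-hard.*

*Proof.* The first statement is Corollary 3.6 with (P2). Any other type contains a pair that rescales to $(1,\infty)$ or to a pair with signs $(+,-)$. The former is marginal MAP, which is NP-hard to approximate within $2^{n^{1-\delta}}$ on trees with unbounded domains [de Campos 2010, Theorem 9].

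For the latter, let $y$ at level 1 range over the clauses of a CNF formula, whose variables $x_i$ form level 2. Put $f_i(y,x_i)=1/\Lambda$ if the value of $x_i$ satisfies clause $y$, and 1 otherwise. Then $\min_x\max_yF$ is at most $1/\Lambda$ for satisfiable formulas and equals 1 otherwise. By (P4), a number $\Lambda$ of polynomial bit length separates the two cases. ∎

## 5 The intermediate types

It remains to give the algorithm in (B). We show that, under finite positive exponents, the effect of a piece can be recorded to accuracy $\varepsilon$ by $O(\varepsilon^{-\gamma})$ numbers, for every $\gamma>0$. The use of approximate rank to limit a search follows Alon et al. [2013].

### 5.1 Thin kernels

**Definition 5.1.** A **kernel** is a bounded real function on a product of two sets. Its rank is the least $R$ for which it has the form $\sum_{i\le R}\alpha_i(a)\beta_i(b)$. It is **thin** if, for every $\gamma>0$, it has uniform $\varepsilon$-approximations of rank $O(\varepsilon^{-\gamma})$ as $\varepsilon\to0$.

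The next proof borrows the localization argument of the Wiener–Lévy theorem.

**Claim 5.2.** *If $K$ is thin and $\inf K>0$, then the pointwise power $K^r$ is thin for every $r>0$.*

*Proof.* Fix $\gamma>0$, and let $\eta>0$ be a small constant depending on $K$, $r$ and $\gamma$. Choose kernels $K_j$ within $\eta^j$ of $K$ and of rank at most $C\eta^{-\gamma j}$, where $C\ge1$ is independent of $\eta$ and $j$.

A bounded kernel of finite rank is a sum of products of bounded functions. We can therefore partition both sets into finitely many cells so that $K_1$ varies by at most $\eta$ on each product of cells. The partition does not depend on $\varepsilon$, so it suffices to treat one such product.

Let $t$ be a value of $K$ there. Write $K/t=1+\sum_{j\ge1}D_j$, where $D_1=K_2/t-1$ and $D_j=(K_{j+1}-K_j)/t$ for $j\ge2$. For small $\eta$,

$$|D_j|\le4\eta^j/t\le\eta^{j/2},\qquad\operatorname{rank}D_j\le2C\eta^{-\gamma(j+1)}\le\eta^{-3\gamma j}.$$

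Expand $(1+\sum_jD_j)^r$ by the binomial series, and give the term $\binom rhD_{j_1}\cdots D_{j_h}$ the weight $J=j_1+\dots+j_h$. There are at most $2^J$ terms of weight $J$, and $|\binom rh|\le(r+1)^J$. Rank is submultiplicative under pointwise products. For small $\eta$, the terms of weight $J$ therefore sum to a kernel of magnitude at most $\eta^{J/4}$ and rank at most $\eta^{-4\gamma J}$.

Truncating at weight $J$ gives error $O(\eta^{J/4})$ and rank $O(\eta^{-4\gamma J})$. Thus rank $O(\varepsilon^{-16\gamma})$ suffices, and $\gamma$ was arbitrary. ∎

Fix finite positive exponents $p_1,\dots,p_h$. Let $\mathcal H_l$ consist of all $k$-tuples $A=(A_s)$ of nonnegative functions on finitely many finite-domain variables of levels at most $l$, with every $\|A_s\|_l\le1$. Taking the variables of $A$ and $B$ to be disjoint, define

$$N_l(A,B)=\Big\|\sum_sA_sB_s\Big\|_l.$$

By (P1) and (P3),

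$$\max_s\|A_s\|_l\|B_s\|_l\le N_l(A,B)\le k^{1/\rho}.\tag{5}$$

**Theorem 5.3.** *For all $l\le h$ and $r>0$, the kernel $N_l^r$ on $\mathcal H_l\times\mathcal H_l$ is thin.*

*Proof.* The kernel $N_0$ has rank at most $k$. The theorem follows by alternating two steps.

*Step 1: if $N_l^q$ is thin for some $q>0$, then so is $N_l^r$ for every $r>0$.* Let $\mathcal U_s$ consist of the tuples with $\|A_s\|_l\ge1/2$. By (5) and Claim 5.2, $N_l^r$ is thin on each $\mathcal U_s\times\mathcal U_s$.

In a general tuple, replace every component of norm at most $2^{-L}$ by zero. By (P3), doing this on both sides changes $N_l^\rho$ by at most $k2^{-L\rho}$. It therefore changes $N_l^r$ by at most $\varepsilon$ for some $L=O(\log(1/\varepsilon))$. Divide the truncated tuples into $(L+1)^k$ cells, by recording for each component either $a_s=0$ or the power of two $a_s$ with $a_s/2<\|A_s\|_l\le a_s$.

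Consider two cells with data $(a_s)$ and $(b_s)$, and put $\lambda=\max_sa_sb_s\le1$. If $\lambda=0$, the kernel vanishes on their product. Otherwise put

$$A'_s=A_s/a_s,\qquad B'_s=a_sB_s/\lambda,\tag{6}$$

with $A'_s=0$ when $a_s=0$. Then $N_l(A,B)=\lambda N_l(A',B')$. Both $A'$ and $B'$ lie in $\mathcal U_s$ for an index $s$ attaining $\lambda$. Each product of cells thus has an $\varepsilon$-approximation of rank $O(\varepsilon^{-\gamma})$. The total rank is $O((L+1)^{2k}\varepsilon^{-\gamma})=O(\varepsilon^{-2\gamma})$.

*Step 2: with $p=p_{l+1}$, if $N_l^p$ is thin, then so is $N_{l+1}^p$.* For $A\in\mathcal H_{l+1}$ and an assignment $x$ to its variables of level $l+1$, put $\mu_A(x)=\max_s\|A_s(x,\cdot)\|_l$. Then $\sum_x\mu_A(x)^p\le k$. When $\mu_A(x)>0$, the tuple $A^x=A(x,\cdot)/\mu_A(x)$ lies in $\mathcal H_l$. We have

$$N_{l+1}(A,B)^p=\sum_{x,x'}\mu_A(x)^p\,\mu_B(x')^p\,N_l(A^x,B^{x'})^p.$$

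Substituting an $\varepsilon$-approximation of rank $R$ for $N_l^p$ gives a $k^2\varepsilon$-approximation of rank at most $R$. ∎

### 5.2 A subexponential scheme

**Proposition 5.4.** *Let $p_1,\dots,p_h$ be finite and of one sign, and let $p_{h+1}$ be infinite. For every $\gamma>0$, this type has an approximation scheme on $k$-bounded instances that uses polynomial advice and runs in time $2^{O((n/\varepsilon)^\gamma)}$.*

*Proof.* Rescale so that $p_1=1$. A **half** is a loop-free factor-graph with nonnegative rational tables and a distinguished variable $s\in\{1,\dots,k\}$, whose other variables have levels at most $h$. It defines a tuple $(A_s)$. Gluing two halves at $s$, and placing $s$ at level 1, gives a loop-free instance with integral $N_h(A,B)$. Corollary 3.6 therefore approximates both $N_h(A,B)$ and $\|A_s\|_h$.

Once $z$ and $z'$ are fixed, both sides of (1) are halves of polynomial size. To see this, replace the boundary arguments of the factors by $s$, attach the indicator to $s$, and pad with zero components. No loop arises, because the boundary variables are all adjacent to one factor and are disconnected from each other without it.

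Let $\mathcal V$ be the finite set of all halves in $\mathcal H_h$ of size at most a fixed polynomial in $n$. Choose this polynomial large enough to cover the halves above, with their components rescaled by powers of two in $[2^{-O(n)},2^{O(n)}]$.

By Theorem 5.3, the matrix $N_h$ on $\mathcal V\times\mathcal V$ is within $\theta$ of a matrix of rank $R=O(\theta^{-\gamma})$. We may assume $\gamma\le1/2$. In that matrix choose an $R\times R$ submatrix of largest absolute determinant, as in Goreinov and Tyrtyshnikov [2001]. Its columns $B^1,\dots,B^R$ are the advice. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. Hence, for all $A,\tilde A,B\in\mathcal V$,

$$|N_h(A,B)-N_h(\tilde A,B)|\le2\theta+R\Big(2\theta+\max_i|N_h(A,B^i)-N_h(\tilde A,B^i)|\Big).\tag{7}$$

We now label each assignment $z$ for Claim 3.2. First find powers of two $a_s$ with $a_s/4\le\|A_s\|_h\le a_s$, taking $a_s=0$ for zero components. Form $A'$ as in (6). Then estimate each $N_h(A',B^i)$ within $\theta$, and round down to a multiple of $\theta$. The label consists of the $a_s$ and these $R$ numbers.

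Suppose that $z$ and $\tilde z$ have equal labels, and fix $z'$. Let $\lambda$ be the least power of two that is at least $\max_sa_s\|B_s\|_h$, and form $B'$ as in (6). Then

$$H(z,z')=\lambda N_h(A',B'),\qquad H(\tilde z,z')=\lambda N_h(\tilde A',B').$$

Both values are at least $\lambda/8$ by (5), and they differ by at most $7R\theta\lambda$ by (7). Since $R\theta=O(\sqrt\theta)$, taking $\theta=c(\varepsilon/n)^2$ for a small constant $c$ meets the condition of Claim 3.2.

There are $O(n)^k\cdot O(1/\theta)^R=2^{O((n/\varepsilon)^{3\gamma})}$ labels. Estimate $H$ on every assignment returned by Claim 3.2, and output the best value. Repeating each estimate a polynomial number of times makes all estimates correct with probability at least $3/4$. Finally, replace $\gamma$ by $\gamma/3$. ∎

In a type of class (B), all exponents after the infinite one are finite, and there is at most one sign change. Theorem 3.5 adds these levels with polynomial overhead. This completes the proof of Theorem 2.4.

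## Conclusion

We have answered three questions about nested inference on trees with bounded tables.

(**I**) *Does a second marginalization end the usefulness of a tree?* It does not. Any fixed number of finite power sums can be approximated if their exponents change sign at most once, and a second sign change makes approximation NP-hard.

(**II**) *When can one optimize over a nested marginal?* Unless Clique has a randomized fixed-parameter algorithm, an outermost max or min can be approximated exactly when the exponents beneath it form a chain.

(**III**) *Is every remaining problem NP-hard?* Not unless NP has subexponential circuits. Optimizing over finite power sums of one sign that do not form a chain is W[1]-hard, but it has non-uniform subexponential schemes.

We have not determined whether all of class (A) can be derandomized, whether the advice in class (B) can be removed, or how far the constant 60 can be lowered.

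## References

- M. Abo Khamis, H. Q. Ngo and A. Rudra. 2016. FAQ: Questions asked frequently. *PODS*.
- S. M. Aji and R. J. McEliece. 2000. The generalized distributive law. *IEEE Trans. Inf. Theory* 46.
- N. Alon, T. Lee, A. Shraibman and S. Vempala. 2013. The approximate rank of a matrix and its algorithmic applications. *STOC*.
- M. Arenas, L. A. Croquevielle, R. Jayaram and C. Riveros. 2021. #NFA admits an FPRAS. *J. ACM* 68.
- A. Benedek and R. Panzone. 1961. The spaces $L^p$, with mixed norm. *Duke Math. J.* 28.
- A. Bhattacharyya, G. Cormode, Y. Fu and K. S. Meel. 2026. Total variation distance estimation through domain reduction. arXiv:2609.18707.
- F. Bohnenblust. 1940. An axiomatic characterization of $L_p$-spaces. *Duke Math. J.* 6.
- A. Caprara, M. Carvalho, A. Lodi and G. J. Woeginger. 2014. A study on the computational complexity of the bilevel knapsack problem. *SIAM J. Optim.* 24.
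- H. Chen. 2004. Quantified constraint satisfaction and bounded treewidth. *ECAI*.
- C. P. de Campos. 2010. New results for the MAP problem in Bayesian networks. arXiv:1007.3884.
- M. R. Garey, D. S. Johnson and L. Stockmeyer. 1976. Some simplified NP-complete graph problems. *Theor. Comput. Sci.* 1.
- S. A. Goreinov and E. E. Tyrtyshnikov. 2001. The maximal-volume concept in approximation by low-rank matrices. *Contemp. Math.* 280.
- M. Langberg and L. J. Schulman. 2010. Universal ε-approximators for integrals. *SODA*.
- Q. Liu and A. Ihler. 2011. Bounding the partition function using Hölder's inequality. *ICML*.
- K. S. Meel and A. de Colnet. 2026. #CFG and #DNNF admit FPRAS. *SODA*.
- J. D. Park and A. Darwiche. 2004. Complexity results and approximation strategies for MAP explanations. *J. Artif. Intell. Res.* 21.
- S. Ravanbakhsh and R. Greiner. 2014. Revisiting algebra and complexity of inference in graphical models. arXiv:1409.7410.
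- A. Vergari, Y. Choi, A. Liu, S. Teso and G. Van den Broeck. 2021. A compositional atlas of tractable circuit operations. arXiv:2102.06137.
- B. Wang, D. D. Mauá, G. Van den Broeck and Y. Choi. 2024. A compositional atlas for algebraic circuits. arXiv:2412.05481.
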